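# Smallest minimum cuts and multifacility location on median spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chepoi showed that the multifacility location problem with nonnegative weights on a median space reduces to minimum cut problems, one for each pair of complementary half-spaces of a finite median subspace containing the fixed facilities. We give a short proof. Fix a base point, and take the smallest minimum cut for each half-space that avoids it. These cuts are computed independently, and they always describe a location of the new facilities, so no improvement, uncrossing or retraction step is needed. We recover Chepoi's optimality conditions and his time bounds for finite median spaces, median graphs and networks, and simple rectilinear polygons.

## 1. Introduction

Suppose that $k$ facilities are fixed at points $y_1,\dots,y_k$ of a metric space $(S,r)$. The *multifacility location problem* asks for points $x_1,\dots,x_n\in S$ minimizing

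$$(P)\qquad \bar F(X)=\sum_{i,j}w_{ij}\,r(x_i,y_j)+\sum_{i<j}v_{ij}\,r(x_i,x_j),$$

where all weights are nonnegative.

Picard and Ratliff [15] solved the problem by minimum cuts for the rectilinear plane and for trees. Chepoi [5] extended this to median spaces. On a finite median space the objective is a positive combination of cut capacities, one for each pair of complementary half-spaces. The difficulty is to show that a single location minimizes all these capacities at once. In [5] this is done by moving several facilities simultaneously and estimating the change in cost. A further theorem on extending compatible systems of cuts then gives an algorithm.

The closest later proof is Karzanov's [12]. It starts from arbitrary minimum cuts and uncrosses conflicting pairs. One uncrossing can create other conflicts, so the process has to be controlled. The optimality conditions can also be derived from Bandelt's theorem that median graphs are retracts of hypercubes [1], and the work then lies in constructing the retraction. Polynomial solvability is a special case of Hirai's theorem on orientable modular graphs [9], which uses discrete convex analysis.

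In this paper we observe that a rule for breaking ties prevents all conflicts. The whole argument for simultaneous minimization is Lemma 3 and Theorem 1, each proved in one paragraph. From it we deduce Theorems 1, 4 and 5 of [5], which are our Theorems 2, 3 and 4. No result of [5] is assumed.

The ingredients are known. The inequality behind Lemma 3 is the one used for uncrossing, and the lemma itself is familiar from work on isolating cuts [6, 13]. Nested minimum cuts are a standard tool when the space is a line [3, 10], and Reidl and Wahlström [16] use closest and furthest cuts for tree metrics. The Helly property already serves in [5] to turn compatible cuts into points. Our contribution is the combination: with a base point, the same rule works for all half-spaces of any median space.

Section 2 fixes the notation. Section 3 proves the two classical properties of median spaces that we need. Section 4 contains the main argument and the optimality conditions. Section 5 gives the algorithms, and Section 6 concludes.

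## 2. Problem formulation

Index the new and the fixed facilities by disjoint sets $I$ and $J$, with $|I|=n$ and $|J|=k\ge1$, and let $Y=\{y_j:j\in J\}$. Let $\Gamma$ be a graph on $I\cup J$ with a set $E'$ of edges between $I$ and $J$ and a set $E''$ of edges inside $I$. Each edge $(a,b)$ has a weight $c_{ab}\ge0$. Given a location $X=(x_i)_{i\in I}$, put $x_j=y_j$ for $j\in J$. Then

$$\bar F(X)=\sum_{(a,b)\in E'\cup E''}c_{ab}\,r(x_a,x_b).$$

This covers both the standard problem, in which all edges are present, and the sparse version of [5].

## 3. Median spaces

The *interval* between $x$ and $y$ is $xy=\{z:r(x,z)+r(z,y)=r(x,y)\}$. The triangle inequality gives

$$z\in xy\ \text{ and }\ t\in xz\quad\Longrightarrow\quad t\in xy\ \text{ and }\ z\in ty.\tag{1}$$

A space is *median* if, for all $x,y,z$, the set $xy\cap yz\cap zx$ consists of a single point $m(x,y,z)$. A set is *convex* if it contains the interval between any two of its points. It is a *half-space* if both it and its complement are convex; we allow the empty set.

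A subset closed under $m$ is *median stable*. Such a subset $V$ is itself a median space, and every half-space meets $V$ in a half-space of $V$. We quote one structural fact: *every finite subset of a median space lies in a finite median stable set* [19, Lemma 6.20(2)]. It is needed only to pass from infinite spaces to finite ones.

The next two lemmas are classical [14, 19]. We include proofs for completeness.

**Lemma 1** (Helly property). *If $K_1,\dots,K_\ell$ are convex sets in a median space and $K_p\cap K_q\ne\emptyset$ for all $p,q$, then they have a common point.*

**Proof.** Use induction on $\ell$, the cases $\ell\le2$ being trivial. For $t=1,2,3$ choose $z_t\in\bigcap_{q\ne t}K_q$. Each $K_q$ contains two of these points, and hence contains $m(z_1,z_2,z_3)$. □

Let $(V,r)$ be a finite median space. Its *graph* $G$ joins distinct points $u,v$ when $uv=\{u,v\}$. Let $d$ be the distance in $G$ with unit edge lengths, and put $W(u,v)=\{z:u\in zv\}$. Fix a base point $o\in V$, and let $H_1,\dots,H_\ell$ be the nonempty half-spaces of $V$ that avoid $o$. Put $t^q(x,y)=1$ if $H_q$ *separates* $x$ and $y$, that is, contains exactly one of them. Otherwise put $t^q(x,y)=0$.

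**Lemma 2.** (a) *For each edge $(u,v)$ of $G$, the set $W(u,v)$ is the unique half-space containing $u$ but not $v$, and its complement is $W(v,u)$.*

(b) *All edges separated by $H_q$ have the same length $r_q>0$, and*

$$r(x,y)=\sum_q r_q\,t^q(x,y),\qquad d(x,y)=\sum_q t^q(x,y).$$

**Proof.** (a) Since $m(z,u,v)\in\{u,v\}$ for every $z$, the disjoint sets $W(u,v)$ and $W(v,u)$ cover $V$.

To prove convexity, let $x,y\in W(u,v)$ and $z\in xy$. Put $a=m(x,z,v)$ and $b=m(a,y,v)$. By (1),
$$b\in ay\subseteq xy\quad\text{and}\quad b\in av\subseteq xv\cap zv.$$
Also $b\in yv$, so $b=m(x,y,v)$. The point $m(x,y,u)$ is a median of $x,y,v$ too, because $xu\subseteq xv$ and $yu\subseteq yv$. Hence it equals $b$, and so $b\in xu$. As $u\in xv$, (1) gives $u\in bv\subseteq zv$. Thus $W(u,v)$ is convex, and by symmetry so is $W(v,u)$.

Now let $H$ be any half-space with $u\in H$ and $v\notin H$. For $z\in H$, convexity gives $v\notin zu$, so $H\subseteq W(u,v)$. Likewise $V\setminus H\subseteq W(v,u)$, and equality follows.

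(b) We claim that $x$ and $y$ are joined in $G$ by a walk of length $r(x,y)$ that crosses each $H_q$ exactly $t^q(x,y)$ times. This is clear if $x=y$ or $(x,y)$ is an edge. Otherwise choose $z\in xy\setminus\{x,y\}$. Convexity gives $t^q(x,y)=t^q(x,z)+t^q(z,y)$, so the claim follows by induction on $r(x,y)$. In particular, every $H_q$ separates some edge.

Suppose that $(u,v)$ and $(u',v')$ are edges with $u,u'\in H_q$ and $v,v'\notin H_q$. By (a),
$$\begin{aligned}r(u',u)+r(u,v)&=r(u',v)=r(u',v')+r(v',v),\\ r(u,u')+r(u',v')&=r(u,v')=r(u,v)+r(v,v').\end{aligned}$$
Subtracting gives $r(u,v)=r(u',v')$.

By (a), each edge is separated by exactly one $H_q$. So the walk above has length $\sum_q r_qt^q(x,y)$ and has $\sum_q t^q(x,y)$ edges, and no walk from $x$ to $y$ has fewer edges. □

The sets of edges separated by $H_1,\dots,H_\ell$ are the equivalence classes $E_q$ of [5].

## 4. Problem reduction and optimality conditions

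### 4.1. Local networks and smallest cuts

For $U\subseteq I\cup J$, let $c(U)$ be the total weight of the edges of $\Gamma$ with exactly one end in $U$. Given $H\subseteq S$, call $U$ an *$H$-cut* if
$$U\cap J=\{j:y_j\in H\}.$$
An $H$-cut is *minimum* if it minimizes $c$ among the $H$-cuts. The complement of a minimum $H$-cut is a minimum $(S\setminus H)$-cut. Every location $X$ induces the $H$-cut
$$X_H=\{a\in I\cup J:x_a\in H\}.$$

Merge the fixed facilities in $H$ into a source and the remaining ones into a sink. This gives the *local network* of $H$, which has $n+2$ vertices. Its source–sink cuts correspond to the $H$-cuts and have the same capacities. After a maximum flow has been found, the vertices reachable from the source in the residual network form a minimum cut whose source side lies in that of every other minimum cut [8]. We call the corresponding $H$-cut the *smallest minimum $H$-cut*.

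**Lemma 3.** *Suppose that $H\cap H'=\emptyset$. Then the smallest minimum $H$-cut $U$ is disjoint from every minimum $H'$-cut $U'$.*

**Proof.** We have
$$c(U\setminus U')+c(U'\setminus U)\le c(U)+c(U').$$
Indeed, the indicators of $U\setminus U'$ and $U'\setminus U$ are the positive and negative parts of $f=\chi_U-\chi_{U'}$. So an edge $(a,b)$ is counted $|f(a)-f(b)|$ times on the left, and at least that often on the right. Since $U\cap U'$ contains no fixed facility, $U\setminus U'$ is an $H$-cut and $U'\setminus U$ is an $H'$-cut. Hence $c(U'\setminus U)\ge c(U')$, and therefore $c(U\setminus U')\le c(U)$. As $U$ is the smallest minimum $H$-cut, $U\setminus U'=U$. □

**Theorem 1.** *Let $S$ be a median space containing $Y$, and let $H_1,\dots,H_\ell$ be any half-spaces of $S$ that all avoid a point $o\in S$. Let $U_q$ be the smallest minimum $H_q$-cut. Then some location $X$ in $S$ satisfies $X_{H_q}=U_q$ for all $q$.*

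**Proof.** Fix $i\in I$. Put $K_q=H_q$ if $i\in U_q$, and $K_q=S\setminus H_q$ otherwise. In both cases $i$ belongs to a minimum $K_q$-cut. Suppose that $K_p\cap K_q=\emptyset$, where possibly $p=q$. One of the two sets avoids $o$, say $K_p$. Then $K_p=H_p$ and $i\in U_p$. By Lemma 3, $i$ belongs to no minimum $K_q$-cut, a contradiction. So Lemma 1 gives a point $x_i\in\bigcap_qK_q$, and $x_i\in H_q$ exactly when $i\in U_q$. □

**Remark.** Some rule for ties is necessary. Take the path $y_1,z,y_2$ and one new facility joined to $y_1$ and $y_2$ with equal weights. This facility belongs both to a minimum $\{y_1\}$-cut and to a minimum $\{y_2\}$-cut, and no location induces both.

### 4.2. Optimality conditions

Let $(S,r)$ be a median space and let $V\supseteq Y$ be a finite median stable set. Define $G$, $d$, $o$ and $H_1,\dots,H_\ell$ for $V$ as in Section 3. Let $(P_s)$ be the problem $(P)$ with the new facilities restricted to $V$. Let $(P_g)$ be the same problem with $d$ in place of $r$, and denote its objective by $F$.

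**Theorem 2** ([5, Theorem 1]).

1. *A location $X$ in $V$ is optimal for $(P_g)$ if and only if $X_{H_q}$ is a minimum $H_q$-cut for every $q$.*
2. *The problems $(P_s)$ and $(P_g)$ have the same optimal solutions.*
3. *Every optimal solution of $(P_s)$ is optimal for $(P)$.*

**Proof.** By Lemma 2(b),
$$F(X)=\sum_q c(X_{H_q}),\qquad \bar F(X)=\sum_q r_q\,c(X_{H_q}).$$
By Theorem 1, applied in $V$, some location minimizes all the terms at once. Since every $r_q$ is positive, either sum is minimum exactly when each of its terms is. This proves parts 1 and 2.

For part 3, let $Z$ be any location in $S$. Choose a finite median stable set $V^*$ containing $V$ and the points of $Z$. Each half-space $H$ of $V^*$ avoiding $o$ gives a half-space $H\cap V$ of $V$ avoiding $o$. The two have the same cuts, because $Y\subseteq V$. Theorem 1, applied in $V$ to the sets $H\cap V$, gives a location $X$ in $V$ that induces a minimum $H$-cut for every such $H$. By parts 1 and 2 for $V^*$, we get $\bar F(X)\le\bar F(Z)$. □

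## 5. Algorithms

Arithmetic operations and comparisons have unit cost. Let $\psi\ge n+|E''|$ bound the time needed for a maximum flow in a network with $n+2$ vertices and at most $2n+|E''|$ edges. One may take $\psi=O(n^3)$ [11] or $\psi=O((n+|E''|)n\log n)$ [17].

### 5.1. Median spaces and median networks

**Input:** the distance matrix of a finite median space $V\supseteq Y$, the weighted graph $\Gamma$, and a point $o\in V$.

1. For each $v\ne o$, let $p(v)$ be a point of $ov\setminus\{v\}$ nearest to $v$. The pairs $(v,p(v))$ form a tree $T$ rooted at $o$. Label $(v,p(v))$ by the index $q$ with $H_q=W(v,p(v))$.
2. For each label $q$, compute the smallest minimum $H_q$-cut $U_q$.
3. For each $i\in I$, explore $T$ from $o$ along the edges whose label $q$ satisfies $i\in U_q$. Let $x_i$ be the reached point farthest from $o$.

**Output:** the location $X=(x_i)_{i\in I}$.

**Theorem 3** (cf. [5, Theorem 4]). *Given the distance matrix, the algorithm solves $(P_s)$ and $(P_g)$ in time $O(|V|^2+|V|(|E'|+\psi))$. In particular, on finite median spaces and median graphs the problem is solvable in time*
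$$O\big(|V|^3+|V||E'|+|V|(n+|E''|)\,n\log n\big),$$
*and, when the fixed facilities are distinct points, in time $O(|V|^3+|V|n^3)$.*

**Proof.** Any third point of the interval between $v$ and $p(v)$ would lie in $ov$ and be nearer to $v$. So $(v,p(v))$ is an edge of $G$. Since $p(v)\in ov\setminus\{v\}$, these edges form a spanning tree, the tree path from $o$ to any point $z$ has length $r(o,z)$, and $W(v,p(v))$ avoids $o$. Every $H_q$ separates some edge of $T$. Hence all indices occur as labels, and $\ell<|V|$.

Put $Q(z)=\{q:z\in H_q\}$. By Lemma 2(b), $Q(z)$ determines $z$, and $r(o,z)=\sum_{q\in Q(z)}r_q$. Every $q\in Q(z)$ occurs on the tree path from $o$ to $z$. These labels already account for the whole length of the path, so no others occur on it.

Let $X^*$ be the location given by Theorem 1, so that $Q(x_i^*)=\{q:i\in U_q\}$. Step 3 reaches exactly the points $z$ with $Q(z)\subseteq Q(x_i^*)$, and $x_i^*$ is the unique farthest one. Thus $X=X^*$, which is optimal by Theorem 2.

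Membership in $W(v,p(v))$ is tested by one comparison of distances. Two tree edges have the same label exactly when the half-space of one separates the other. So Step 1 takes $O(|V|^2)$ time. Step 2 takes $O(|E'|+\psi)$ time per label, and Step 3 takes $O(n|V|)$ time in total. This proves the first bound.

The distance matrix of a graph can be computed in $O(|V|^3)$ time. For distinct fixed facilities we have $|E'|\le n|V|$, and so
$$|V||E'|\le n|V|^2\le|V|^3+|V|n^2.$$
The two choices of $\psi$ now give the other bounds. □

The same bounds hold for a median network with its fixed facilities at vertices. Its vertices form a finite median space, and in any network with fixed facilities at vertices some optimal location uses only vertices [18].

### 5.2. Simple rectilinear polygons

Let $P$ be a simple rectilinear polygon with $N$ vertices. Let $r(x,y)$ be the length of a shortest rectilinear path from $x$ to $y$ inside $P$.

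A *horizontal chord* is a connected component of the intersection of $P$ with a horizontal line. The horizontal chords through the vertices cut $P$ into $O(N)$ rectangles. Contract every horizontal chord to a point. Each rectangle becomes a link whose length is its height, and, since $P$ is simply connected, $P$ becomes a tree network $T_1$. Vertical chords give a tree network $T_2$ in the same way.

Let $\pi_t:P\to T_t$ be the contraction maps, and put $\pi=(\pi_1,\pi_2)$. With the sum of the two metrics, $T_1\times T_2$ is a median space whose intervals and medians are computed coordinatewise. The following description of $P$ is known; see [2].

**Lemma 4.** *The map $\pi$ is an isometry of $(P,r)$ onto a median stable subset of $T_1\times T_2$.*

**Proof.** A chord contains the unique shortest path between any two of its points. So a shortest path $\gamma$ meets every chord in a connected set, and $\pi_t(\gamma)$ never returns to a point that it has left. It is therefore a shortest path in $T_t$. The lengths of $\pi_1(\gamma)$ and $\pi_2(\gamma)$ are the vertical and horizontal lengths of $\gamma$. Hence $\pi$ is an isometry.

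Take three points of $P$, and let $a\in T_1$ and $b\in T_2$ be the medians of their projections. A shortest path between any two of the three points meets the chord $a$. So the image of this chord in $T_2$ is a connected set meeting all three paths between the projected points. Suppose that it avoids $b$. Then it lies in one component of $T_2\setminus\{b\}$. This component contains at most one of the three projected points and misses the path between the other two, a contradiction. Thus the chords $a$ and $b$ meet, that is, $(a,b)\in\pi(P)$. □

**Theorem 4** ([5, Theorem 5]). *The multifacility location problem in $P$ can be solved in time $O(N+k(\log N+\log k+\psi))$. If all fixed facilities are vertices of $P$, then time $O(N+k\psi)$ suffices.*

**Proof.** For $t=1,2$, let $V_t$ consist of $\pi_t(Y)$ and the branch points of the subtree of $T_t$ that it spans. This is a median stable set with at most $2k$ points, and its graph is a tree. Choose $o\in Y$. Run the algorithm of Section 5.1 on each $V_t$, with fixed facilities $\pi_t(y_j)$ and base point $\pi_t(o)$. Let the outputs be $(a_i)$ and $(b_i)$. By Theorem 2 they are optimal in $T_1$ and $T_2$. Hence the points $(a_i,b_i)$ form an optimal location in $T_1\times T_2$.

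We show that these points lie in $\pi(P)$. By Lemma 4, the set $V=\pi(P)\cap(V_1\times V_2)$ is median stable, and it contains $\pi(Y)$. The half-spaces used in the two runs pull back to half-spaces of $V$ that avoid $\pi(o)$ and have the same cuts. Apply Theorem 1 in $V$ to all these half-spaces together. For each $i$ we get a point of $V$ whose coordinates lie in the same half-spaces as $a_i$ and $b_i$, and so equal $a_i$ and $b_i$.

Thus the chords $a_i$ and $b_i$ meet in a point $x_i$, which has the ordinate of $a_i$ and the abscissa of $b_i$. These points form an optimal location in $P$. The set $V$ is never constructed.

It remains to count the operations. The two decompositions into rectangles, and hence $T_1$ and $T_2$, are obtained in $O(N)$ time [4]. Locating the fixed facilities takes $O(N+k\log N)$ time [7], and sorting them along the links takes $O(k\log k)$ time. Neither operation is needed if they are vertices of $P$. Pruning then gives the trees on $V_1$ and $V_2$ in $O(N+k)$ time, and these trees replace Step 1.

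The half-spaces avoiding the base point are the rooted subtrees. So the source and sink capacities of all local networks are found in $O(kn)$ time by summing from the leaves. The flows take $O(k\psi)$ time, and Step 3 takes $O(kn)$ time. □

## 6. Conclusions

The optimality conditions and the algorithms all follow from one fact: the smallest minimum cuts of the half-spaces avoiding a base point are induced by a single location. The cuts can be computed in any order or in parallel, and no compatibility relation between half-spaces has to be found. For a finite median space given by its distance matrix, this also replaces the term $|V|^3$ in the sparse bound of [5] by $|V|^2$. For a simple rectilinear polygon, it reduces the problem to two independent problems on trees.
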